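# Online Clustering of Vibrating Hyperplanes: Where the Spare Factors Go

Claude

*Autonomous unpublished manuscript*

## Abstract

Vidal's recursive algorithm clusters trajectories on moving hyperplanes by updating one polynomial, whose degree $n$ is an upper bound on the number $m$ of hyperplanes. We ask what becomes of the $n-m$ spare factors. We consider sufficiently rich data on separated hyperplanes that vibrate about fixed or slowly drifting positions. We prove that the estimate settles near a product of the true linear forms, with repetitions, and that the multiplicities are obtained from the amplitudes of vibration by Adams's method of apportionment. This holds away from ties in the apportionment, for initial conditions that are not nearly orthogonal to the product. We also bound the resulting error in the hyperplane normals, and give an example that attains the order of the bound. In a special case of this example, two planes undergo an arbitrarily small periodic motion, and one spare factor makes most normal estimates on one plane almost perpendicular to the truth, most of the time.

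## 1 Introduction

Hyperplane clustering is the problem of fitting a union of hyperplanes to unlabeled points. Generalized PCA [2] solves it by fitting a polynomial to the data and reading the normals from its gradient. Vidal [1] made this method recursive, so that it can follow hyperplanes that move. Because hyperplanes may enter or leave the scene, he runs the recursion with a degree $n$ that is only an upper bound on their number $m$. He observes that the motion itself can supply the excitation that the larger model needs.

Overestimating the degree is well understood for exact, static data. Every multiple of the true polynomial fits, and a generic multiple has the right gradient directions [2, 3]. Recursive identifiers with an unknown number of models have also been analyzed for switched systems with constant parameters [4, 5].

For moving hyperplanes, however, these results do not say which multiple the recursion selects. Neither does the stability theorem of [1], whose conclusion in the moving case is that the errors are bounded. The selection matters, because a polynomial with a repeated factor has zero gradient on the corresponding hyperplane.

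In this paper we show that vibration drives the recursion toward repeated factors, and we determine which ones. Suppose that hyperplane $j$ vibrates with amplitude $\delta_j<1$ about a fixed position $\{\ell_j=0\}$. List the powers $\delta_j^a$, for all $j$ and all $a\ge0$, in decreasing order as $\sigma_1\ge\sigma_2\ge\cdots$. Let $m_j$ of the first $n$ terms come from hyperplane $j$, and put $\kappa=\sigma_{n+1}/\sigma_n$. Under the separation, richness and initialization assumptions of Section 2, we prove the following.

- The estimate settles within $O(\kappa)$ of the normalized product $\ell_1^{m_1}\cdots\ell_m^{m_m}$, although the algorithm never enforces a factorization. When $\kappa$ is small, the time required is $\sigma_n^{-2}$ up to a logarithm. A drift of the mean positions at speed $\beta$ adds $\beta/\sigma_n^2$ to $\kappa$.
- The normals have error $O(\kappa)$, except near the zeros of one polynomial for each hyperplane and time window. With $n=m$ and no drift, $\kappa=\max_j\delta_j$. With $n>m$ it can be much larger.
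- For two planes in $\mathbb R^3$ and $n=3$, the order $\kappa$ is attained. The exceptional set can also contain most of the data on one plane, and the error there can approach $90^\circ$.

The closest spectral result is that of Batenkov, Diederichs, Goldman and Yomdin [6]. They show that the singular values of a Vandermonde matrix with clustered nodes scale as the merged powers of the cluster widths; see [7] for multivariate point clusters. Our Lemma 2 is the analogue for neighborhoods of intersecting hyperplanes. The effect of noise on batch moment matrices is treated in [8]. Drift in weakly excited directions is a classical theme in adaptive filtering [9]. Our Lemma 3 is a standard energy estimate from that field [10], and we follow angles to subspaces as in analyses of the noisy power method [11]. To our knowledge, the selection rule and its consequences for the normals are new.

## 2 Recursive estimation with an overestimated degree

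In this section we recall the identifier, describe the motion, and measure the excitation that the motion supplies.

**The identifier.** Let $R_n$ be the space of forms of degree $n$ in $D\ge2$ variables. We identify a form with its vector of monomial coefficients, so that $f(x)=f^\top\nu_n(x)$, where $\nu_n$ is the Veronese map. The norm $\|\cdot\|$ is Euclidean. Given trajectories $x_1(t),\dots,x_N(t)$ and $\mu>0$, put

$$A_t=\frac1N\sum_{i=1}^N\nu_n(x_i(t))\nu_n(x_i(t))^\top,\qquad B_t=\frac{\mu A_t}{1+\mu\operatorname{tr}A_t}.$$

The identifier of [1] updates a unit vector $\hat c_t\in R_n$ by

$$\hat c_{t+1}=\hat c_t\cos\|v_t\|+v_t\frac{\sin\|v_t\|}{\|v_t\|},\qquad v_t=-(I-\hat c_t\hat c_t^\top)B_t\hat c_t. \tag{1}$$

The estimated normal $\hat b_i(t)$ is the direction of $\nabla\hat c_t(x_i(t))$. Angles are taken between lines, and a zero gradient counts as an error of $\pi/2$.

**Lemma 1** *The vector $\hat c_{t+1}$ is a positive multiple of $(I-\eta_tB_t)\hat c_t$, where $\eta_t\in[\frac12,1]$ is a Lipschitz function of $\hat c_t^\top B_t\hat c_t$ and $\|B_t\hat c_t\|^2$.*

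*Proof.* Put $r=\hat c_t^\top B_t\hat c_t$ and $s=\|v_t\|$. Since $v_t=r\hat c_t-B_t\hat c_t$, the proportionality holds with $1/\eta_t=s\cot s+r$. As $0\preceq B_t\preceq I$, we have $s^2=\|B_t\hat c_t\|^2-r^2\le r-r^2\le\frac14$. In this range $s\cot s$ is a smooth function of $s^2$ with values in $[1-s^2/2,1]$. Hence $1\le1/\eta_t\le2$. ∎

**Vibrating hyperplanes.** Divide time into windows $\{kS,\dots,kS+S-1\}$, $k\ge0$. Divide the trajectories into $m\le n$ groups $I_1,\dots,I_m$, unknown to the algorithm. We assume the following.

**(A1)** In each window, group $j$ has a mean hyperplane $\ell_j(x)=b_j^\top x=0$, with $\|b_j\|=1$. These hyperplanes make pairwise angles of at least $\theta>0$. Each $b_j$ moves by at most $\beta\ge0$ from one window to the next.

**(A2)** There are amplitudes $\delta_j\in[0,1)$, with $\delta=\max_j\delta_j>0$, such that for $i\in I_j$

$$x_i(t)=T_j\xi_i(t),\qquad T_j=I-(1-\delta_j)b_jb_j^\top,\qquad\|\xi_i(t)\|\le1.$$

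**(A3)** There is $\rho>0$ such that in every window, for every $j$ and every $g\in R_n$,

$$\sum_t\sum_{i\in I_j}g(\xi_i(t))^2\ge\rho N\|g\|^2.$$

Thus group $j$ stays within $\delta_j$ of its mean hyperplane, and is persistently exciting once this slab is stretched to unit width. A nonzero form of degree $n$ cannot vanish on $n+1$ hyperplanes. So (A3) holds if, after stretching, well spread points visit $n+1$ separated hyperplanes in each window. The displacement may also be due to bounded noise. We assume neither periodicity nor randomness.

**Apportioning the degree.** Hand out factors one at a time, starting from $m_j(0)=0$. At step $r$, give a factor to an index $j$ that attains

$$\sigma_r=\max_j\delta_j^{\,m_j(r-1)},$$

with $0^0=1$ and ties broken arbitrarily. Let $m_j(r)$ be the resulting counts. The $\sigma_r$ are positive and nonincreasing. The first $m$ steps give one factor to each hyperplane, so $\sigma_1=\dots=\sigma_m=1$. This is Adams's method for apportioning $n$ seats among states with populations $1/\log(1/\delta_j)$ [12].

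For $0\le r\le n$ put

$$q_r=\prod_j\ell_j^{m_j(r)},\qquad W_r=q_rR_{n-r},\qquad c_*=q_n/\|q_n\|,$$

and let $W_{n+1}=\{0\}$. The spaces $W_r$ decrease, and $W_n$ is spanned by $c_*$. Let $P_r$ be the orthogonal projection onto $W_r$. These objects always refer to the current window. Our last assumption concerns the initial condition.

**(A4)** $|c_*^\top\hat c_0|\ge\tau$, for some $\tau\in(0,\frac12]$.

For fixed $n$ and $D$, a uniformly random initial condition satisfies (A4) with probability $1-O(\tau)$.

From now on $C$, $\gamma$ and $\kappa_0$ denote positive constants, which may change from line to line. They and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n,D,S,\mu,\theta,\rho,\tau$. In particular they do not depend on the amplitudes or on $\beta$.

**Excitation supplied by the motion.** Define

$$\|f\|_\sigma^2=\sum_{r=1}^{n+1}\sigma_r^2\operatorname{dist}(f,W_r)^2. \tag{2}$$

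Then $\sigma_{n+1}\|f\|\le\|f\|_\sigma\lesssim\|f\|$, and $\|f\|_\sigma\lesssim\sigma_{r+1}\|f\|$ for $f\in W_r$.

**Lemma 2** *Under (A1)–(A3), in every window,*

$$\sum_tf^\top B_tf\asymp\sum_j\|f\circ T_j\|^2\asymp\|f\|_\sigma^2.$$

*Proof.* Since $\|\nu_n(x)\|\le\|x\|^n$, we have $\operatorname{tr}A_t\le1$ and $\frac{\mu}{1+\mu}A_t\preceq B_t\preceq\mu A_t$. The first equivalence now follows from (A2) and (A3).

Expand $f=\sum_{a=0}^n\ell_j^af_{j,a}$, where $f_{j,a}$ is constant in the direction $b_j$. Then $f\circ T_j=\sum_a\delta_j^a\ell_j^af_{j,a}$, so

$$\sum_j\|f\circ T_j\|^2\asymp Q(f):=\sum_{j,a}\delta_j^{2a}\|f_{j,a}\|^2.$$

For $1\le r\le n+1$, let $Q_r(f)=\sum_j\sum_{a<m_j(r)}\|f_{j,a}\|^2$. By unique factorization, the kernel of $Q_r$ is $W_r$. The form $Q_r$ is continuous and has constant rank on the compact set of normals allowed by (A1). There are finitely many possible counts $m_j(r)$, so $Q_r(f)\asymp\operatorname{dist}(f,W_r)^2$ uniformly.

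Every term of $Q_r$ has weight at least $\sigma_r^2$ in $Q$. Thus $Q\ge\sigma_r^2Q_r$ for every $r$, and $Q(f)\gtrsim\|f\|_\sigma^2$. Conversely, the pair $(j,a)$ served at step $r\le n+1$ contributes at most $\sigma_r^2Q_r(f)$ to $Q(f)$. Every other pair contributes $O(\sigma_{n+1}^2\|f\|^2)$. ∎

In particular $\sum_tA_t\succeq\gamma\sigma_{n+1}^2I$ in every window, so the persistence of excitation condition of [1] holds.

**Lemma 3** *Assume (A1)–(A3). Number the steps of a window by $s=0,\dots,S-1$, and take any $\eta_s\in[\frac12,1]$. Let $f_0=f$, $f_{s+1}=(I-\eta_sB_s)f_s$ and $f^+=f_S$. Then, for all $g\in R_n$ and $s\le S$:*

*(a) $\|f^+\|^2\le\|f\|^2-\gamma\|f\|_\sigma^2$;*

*(b) $|g^\top(f_s-f)|\lesssim\|g\|_\sigma\|f\|_\sigma$;*

*(c) $\|f_s\|\asymp\|f\|$, $\ \|f_s-f\|\lesssim\|f\|_\sigma$ and $\|f_s\|_\sigma\lesssim\|f\|_\sigma$.*

*Proof.* Put $a_s=\|B_s^{1/2}f_s\|$. Then

$$\big|a_s-\|B_s^{1/2}f\|\big|\le\|f_s-f\|\le\sum_{u<s}a_u.$$

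By induction and Lemma 2, $\sum_sa_s^2\asymp\sum_sf^\top B_sf\asymp\|f\|_\sigma^2$. Part (a) follows from $\|f_{s+1}\|^2\le\|f_s\|^2-a_s^2/2$. Part (b) follows by applying the Cauchy–Schwarz inequality to $\sum_u|g^\top B_uf_u|$. The first claim in (c) holds because $B_s\preceq\frac{\mu}{1+\mu}I$, and the other two follow from (b). ∎

## 3 Recursive apportionment of the spare factors

In this section we show that the identifier carries out the apportionment.

**Convergence of the polynomial.** Put

$$\varepsilon_r=\sigma_{r+1}+\frac{\beta}{\sigma_r},\qquad\kappa=\frac{\varepsilon_n}{\sigma_n}=\frac{\sigma_{n+1}}{\sigma_n}+\frac{\beta}{\sigma_n^2}.$$

**Theorem 1** *Assume (A1)–(A4). For each $r=1,\dots,n$ and all $t\ge t_r:=C\sigma_r^{-2}\log(2/\sigma_{r+1})$,*

$$\|\hat c_t\|_\sigma\le C\varepsilon_r. \tag{3}$$

*Hence $\operatorname{dist}(\hat c_t,W_i)\le C\varepsilon_r/\sigma_i$ for $1\le i\le r$. In particular, for $t\ge t_n$,*

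$$\min_\pm\|\hat c_t\pm c_*\|\le C\kappa.$$

*Proof.* Let $y_r(k)=\operatorname{dist}(\hat c_{kS},W_r)^2$, so that $y_1\le\dots\le y_{n+1}=1$.

*Step 1: a triangular recursion.* We claim that for $r\le n$, whenever $y_r(k)\le1-\tau^2$,

$$y_r(k+1)\le(1-\gamma\sigma_r^2)\,y_r(k)+C\Big(\sum_{i>r}\sigma_i^2y_i(k)+\frac{\beta^2}{\sigma_r^2}\Big). \tag{4}$$

Let $f=\hat c_{kS}$ and $z=P_rf$, so $\|z\|\ge\tau$. By Lemma 1, $\hat c_{(k+1)S}=f^+/\|f^+\|$, with $f^+$ as in Lemma 3. That lemma gives

$$\|P_rf^+\|^2\ge\|z\|^2+2z^\top(f^+-f)\ge\|z\|^2-C\|z\|_\sigma\|f\|_\sigma$$

and $1+\gamma\|f\|_\sigma^2\le\|f^+\|^{-2}\le C$. Therefore $y^+=1-\|P_rf^+\|^2/\|f^+\|^2$ satisfies

$$y^+\le y_r(k)-\gamma\tau^2\|f\|_\sigma^2+C\|z\|_\sigma\|f\|_\sigma\le y_r(k)-\gamma'\|f\|_\sigma^2+C'\|z\|_\sigma^2,$$

for a constant $\gamma'\in(0,1)$. By (2), $\|f\|_\sigma^2\ge\sigma_r^2y_r(k)$. Since the $W_i$ are nested, $\|z\|_\sigma^2\le\sum_{i>r}\sigma_i^2y_i(k)$.

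Multiplication by $q_r$ is injective for all unit normals, so $P_r$ is a smooth function of the normals on a compact manifold. It therefore changes by $O(\beta)$ between windows. With $\alpha=\gamma'\sigma_r^2/2$,

$$y_r(k+1)\le(\sqrt{y^+}+C\beta)^2\le(1+\alpha)y^++(1+\alpha^{-1})C^2\beta^2,$$

which proves (4).

*Step 2: separated indices.* Call $s\in\{1,\dots,n\}$ separated if $\varepsilon_s\le\kappa_0\sigma_s$. For $r=s$, the last term of (4) is $O(\varepsilon_s^2)$. Fix $\kappa_0<1$ so small that this term is at most $\gamma\sigma_s^2/2$ for separated $s$. Then (4) gives $y_s(k+1)\le\max\{y_s(k),\frac12\}$. By (A4), $y_s(0)\le1-\tau^2$, so the same bound holds for every $k$. Thus (4) holds for all $k$ and all $r\le s$.

Let $K=\lceil2\gamma^{-1}\sigma_s^{-2}\log(1/\sigma_{s+1})\rceil$, so that $(1-\gamma\sigma_r^2)^K\le\sigma_{s+1}^2$ for $r\le s$. Suppose that $\sum_{i>r}\sigma_i^2y_i\lesssim\varepsilon_s^2$ from some window on. For $r=s$ this is true from the start. Since $\beta/\sigma_r\le\varepsilon_s$, iterating (4) gives $\sigma_r^2y_r\lesssim\varepsilon_s^2$ from $K$ windows later on. By descending induction on $r$, we get $\|\hat c_{kS}\|_\sigma\lesssim\varepsilon_s$ for $k\ge sK$. Lemma 3(c) extends this to all times in these windows. This proves (3) for separated indices.

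*Step 3: the other indices.* Given $r$, let $s\le r$ be the largest separated index, or $s=0$ if there is none. For $s<i\le r$ we have $\sigma_i\le\kappa_0^{-1}(\sigma_{i+1}+\beta/\sigma_r)$. Descending induction gives $\sigma_{s+1}\lesssim\varepsilon_r$. If $s\ge1$, then $\varepsilon_s\lesssim\varepsilon_r$ and $t_s\le t_r$, so Step 2 applies. If $s=0$, then $\varepsilon_r\gtrsim1$ and (3) is trivial. ∎

**Ties.** The last bound in Theorem 1 says nothing when $\sigma_{n+1}\approx\sigma_n$, but (3) still applies. In any $m+1$ consecutive steps some hyperplane is served twice, so $\sigma_{r+m}\le\delta\sigma_r$. For $\beta=0$ and $t\ge t_n$ we obtain

$$\operatorname{dist}(\hat c_t,W_{n+1-m})\le C\delta.$$

Whatever the ratios of the amplitudes, the estimate is therefore determined, up to an error $O(\delta)$, apart from a factor of degree at most $m-1$.

**The scales of time and drift.** Part (a) below, applied to $g\perp W_r$, shows that from a typical initial condition the $r$th factor needs of order $\sigma_r^{-2}$ steps to settle. Part (b) shows that the condition $\beta\ll\sigma_n^2$ cannot be relaxed in general.

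**Proposition 1** *Assume (A1)–(A3).*

*(a) If $\beta=0$, $1\le r\le n$, and $g\in W_{r-1}$ is a unit vector, then $|g^\top\hat c_{kS}|\ge|g^\top\hat c_0|-C\sigma_r\sqrt k$.*

*(b) Assume also (A4) and $n>m$. Let the normal that receives the $n$th factor advance along a great circle by an angle $\beta$ per window, while the others stay fixed. There is a constant $\alpha>0$ such that, if $\sigma_n^2/\alpha\le\beta\le\alpha\sigma_{n-1}^2$, then after time $t_{n-1}$ at most $C/\beta$ consecutive windows begin with $\hat c_t$ within $\alpha$ of $\pm c_*$.*

*Proof.* (a) Let $F_k$ be the result of applying the linear maps of Lemma 1 to $\hat c_0$ for $k$ windows, without normalizing. Lemma 3(a) gives $\|F_k\|\le1$ and $\sum_k\|F_k\|_\sigma^2\lesssim1$. By Lemma 3(b),

$$|g^\top(F_k-F_0)|\lesssim\sigma_r\sum_{l<k}\|F_l\|_\sigma\lesssim\sigma_r\sqrt k.$$

Finally, $|g^\top\hat c_{kS}|\ge|g^\top F_k|$.

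(b) Let $b_j$ be the moving normal, let primes denote derivatives in its angle, and put $z=c_*'$. We have $q_n=\ell_jq_{n-1}$ and $q_n'=m_j(n)\ell_j'q_{n-1}$. Hence $z\in W_{n-1}$, and $\|z\|\asymp1$ by compactness. Differentiating $z^\top c_*=0$ gives $z'^\top c_*=-\|z\|^2$.

By Theorem 1, $\|\hat c_t\|_\sigma^2\lesssim\sigma_n^2+\beta^2/\sigma_{n-1}^2\lesssim\alpha\beta$. Consider consecutive windows as in the statement. The estimate moves little in each, so after a change of sign it is near $+c_*$ in all of them. Let $z_k$ be the value of $z$ in window $k$. Since $\beta\le\alpha$,

$$(z_{k+1}-z_k)^\top\hat c_{(k+1)S}=-\beta\|z_k\|^2+O(\alpha\beta).$$

Apply Lemma 3(b) with $f=\hat c_{kS}$. The choice $g=f$ gives $\|f^+\|=1-O(\|f\|_\sigma^2)$, and then $g=z_k$ gives

$$|z_k^\top(\hat c_{(k+1)S}-\hat c_{kS})|\lesssim\sigma_n\|f\|_\sigma+\|f\|_\sigma^2\lesssim\alpha\beta.$$

For small $\alpha$, the bounded quantity $z_k^\top\hat c_{kS}$ thus decreases by at least $\gamma\beta$ per window. ∎

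**Forgetting the initial condition.** Even the $O(\kappa)$ deviation from $c_*$ is eventually determined by the data.

**Proposition 2** *Assume (A1)–(A3), $\beta=0$ and $\kappa\le\kappa_0$. Any two runs of (1) on the same data that satisfy (A4) approach each other exponentially, up to sign.*

*Proof.* Put $\varepsilon=\sigma_{n+1}=\kappa\sigma_n=\|c_*\|_\sigma$. At the start of a window after time $t_n$, scale the two estimates to vectors $f,g$ with $c_*^\top f=c_*^\top g=1$. Propagate them as in Lemma 3, with their own steps $\eta_s$ and $\tilde\eta_s$. By Theorem 1, the iterates have norm $\asymp1$ and $\sigma$-norm $O(\varepsilon)$. Their difference obeys

$$d_{s+1}=(I-\eta_sB_s)d_s+(\eta_s-\tilde\eta_s)B_sg_s,\qquad d_0=d=g-f.$$

The normalized iterates differ in $\sigma$-norm by $O(\|d_s\|_\sigma+\varepsilon\|d_s\|)=O(\|d_s\|_\sigma)$. Lemmas 1 and 2 then give $|\eta_s-\tilde\eta_s|\lesssim\varepsilon\|d_s\|_\sigma$ and $\|B_sg_s\|\lesssim\varepsilon$. By induction $\|d_s\|_\sigma\lesssim\|d\|_\sigma$, and

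$$d_S=\Phi d+O(\varepsilon^2\|d\|_\sigma),$$

where $\Phi$ is the product of the maps $I-\eta_sB_s$.

Let $a=c_*^\top f^+$ and $\tilde a=c_*^\top g^+$. By Lemma 3(b), both are $1+O(\varepsilon^2)$, and $\tilde a-a=O(\varepsilon\|d\|_\sigma)$. The rescaled difference for the next window is

$$d^{\rm new}=\frac{g^+}{\tilde a}-\frac{f^+}{a}=\frac1{\tilde a}(I-P_n)\Big(d_S-\frac{\tilde a-a}{a}f^+\Big),$$

and $\|(I-P_n)f^+\|\lesssim\kappa$. We may assume $d\neq0$. Since $d\perp c_*$, the ratio $\lambda=\|d\|_\sigma/\|d\|$ is at least $\sigma_n$, so $\varepsilon\le\kappa\lambda$. Lemma 3(a), applied to $\Phi d$, gives for small $\kappa_0$

$$\frac{\|d^{\rm new}\|}{\|d\|}\le(1+C\kappa^2\lambda^2)(1-\gamma\lambda^2+C\kappa^2\lambda^2)\le1-\frac{\gamma\sigma_n^2}{2}.\qquad∎$$

## 4 Recursive estimation of the normals from repeated factors

If $m_j(n)\ge2$, the gradient of $c_*$ vanishes on the $j$th mean hyperplane. In this section we determine how much information about the normal survives.

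**An upper bound on the error.** The apportionment satisfies

$$\delta_j^{\,m_j(n)}\le\sigma_{n+1}\le\sigma_n\le\delta_j^{\,m_j(n)-1}\qquad\text{for all }j. \tag{5}$$

The last inequality keeps every hyperplane from receiving so many factors that its normal derivative falls below the order of $\sigma_n$.

**Theorem 2** *Assume (A1)–(A4). For each window that begins after time $t_n$ and each $j$, there is $h\in R_{n-1}$ with $\|h\|=1$ such that*

$$|h(\xi_i(t))|\,\sin\angle(\hat b_i(t),b_j)\le C\kappa$$

*for all $t$ in the window and all $i\in I_j$. Moreover, $\sum_t\sum_{i\in I_j}h(\xi_i(t))^2\ge\rho N$.*

*Proof.* The last claim holds for every unit $h$, by (A3) applied to $h$ times a coordinate. Since $|h(\xi)|\le1$, we may assume $\kappa\le\kappa_0$. Let $f$ be the estimate at the start of the window. Then $\hat b_i(t)$ is the direction of $G=\nabla f_s(x_i(t))$, where $\|f_s-f\|\lesssim\varepsilon_n$ by Theorem 1 and Lemma 3.

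In directions orthogonal to $b_j$, the derivatives of $f$ at $T_j\xi$ equal those of $f\circ T_j$ at $\xi$. By Lemma 2, $\|f\circ T_j\|\lesssim\varepsilon_n$. So the component of $G$ orthogonal to $b_j$ is $O(\varepsilon_n)$. The component along $b_j$ is $H(\xi_i(t))+O(\varepsilon_n)$, where

$$H=\sum_{a\ge1}a\,\delta_j^{a-1}\ell_j^{a-1}f_{j,a}.$$

It follows that $|H(\xi_i(t))|\sin\angle(G,b_j)\lesssim\varepsilon_n$.

The form $c_*$ vanishes to order exactly $m_j(n)$ on $\{\ell_j=0\}$, and $f$ is within $C\kappa_0$ of $\pm c_*$. By (A1) and compactness, $\|f_{j,m_j(n)}\|\gtrsim1$. Hence $\|H\|\gtrsim\delta_j^{m_j(n)-1}\ge\sigma_n$ by (5). Take $h=H/\|H\|$. ∎

Suppose, for instance, that no unit form of degree $n-1$ is at most $u$ in absolute value on more than a fraction $\Lambda(u)$ of the stretched samples of a group in a window. Then at most a fraction $\Lambda(C\kappa)$ of those samples have an estimated normal that is closer to a wrong $b_l$ than to the right one.

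By (5) we always have $\kappa\ge\delta$, with equality when $n=m$ and $\beta=0$. We next show that the loss from $\delta$ to $\kappa$ really occurs, and that the weight $h$ cannot be removed.

**A matching example.** Take $D=3$, $m=2$, $n=3$ and $\beta=0$. Fix the following data:

- an integer $L\ge6$, with $\omega=2\pi/L$ and $u_t=\cos\omega t$;
- a sequence $w_t\in[-1,1]$ that takes at least four values and satisfies $w_{t+L}=-w_t$;
- a finite set $Z$ of at least four pairwise nonproportional points $(y,z)$, with $yz\ne0$ and $y^2+z^2\le\frac12$, that is closed under $y\mapsto-y$.

Let $0<\delta<\kappa<1$ and $\varepsilon=\kappa\delta$. Each $(y,z)\in Z$ gives one trajectory on each of two rigidly rocking planes:

$$\big(z\sin(\delta w_t),\ y,\ z\cos(\delta w_t)\big),\qquad\big(y,\ z\sin(\varepsilon u_t),\ z\cos(\varepsilon u_t)\big). \tag{6}$$

For the rest of this section $x_1,x_2,x_3$ denote the coordinates, and constants may also depend on $L$, $w$ and $Z$.

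The mean planes are $x_1=0$ and $x_2=0$, and the amplitudes are $\delta$ and $\varepsilon$. As $\delta\to0$, the stretched points tend to $(zw_t,y,z)$ and $(y,zu_t,z)$. Each family contains four directions on each of four planes, so no nonzero cubic vanishes on it. Thus (A1)–(A3) hold with $S=2L$, uniformly for small $\delta$. We have $(\sigma_1,\dots,\sigma_4)=(1,1,\delta,\varepsilon)$ and $c_*=x_1^2x_2$, and $\kappa$ has its previous meaning.

**Theorem 3** *Run (1) with $n=3$ on the data (6), from an initial condition satisfying (A4). Suppose that $\kappa\le\kappa_0$ and $\delta\le\kappa_0\kappa$. Then at every sufficiently large time $t$ outside at most two residue classes modulo $L$, all but at most one of the trajectories on the first plane satisfy*

$$\tan\angle(\hat b_i(t),b_1)\ge\frac{\gamma\kappa}{|w_t|+\kappa\delta}. \tag{7}$$

*On the same data with $n=2$, under the corresponding condition (A4), all estimated normals eventually have error $O(\delta)$.*

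*Proof.* For $n=2$, (A3) follows from the cubic case on multiplying by a coordinate. Theorem 1 gives $\hat c_t=\pm x_1x_2+O(\delta)$, and the last claim follows because $y\ne0$.

Now let $n=3$ and let $t$ be large. By Theorem 1, $\|\hat c_t\|_\sigma\lesssim\varepsilon$. So each residual $\hat c_t(x_i(t))$ is $O(\varepsilon)$, and after a change of sign $\hat c_t$ stays near $+c_*$. Let $\bar x_i$ be the points (6) at $\delta=0$, and let $B=\lambda\sum_i\nu_3(\bar x_i)\nu_3(\bar x_i)^\top$ be the corresponding value of $B_t$. Then (1) becomes

$$\hat c_{t+1}=\hat c_t-\lambda\sum_i\hat c_t(x_i(t))\,\nu_3(\bar x_i)+O(\varepsilon\delta). \tag{8}$$

Write $\hat c_t=a_tc_*+g_t+e_t$, where $g_t$ is odd in $x_1$ and

$$e_t\in E=\operatorname{span}\{x_1^2x_3,\ x_2^3,\ x_2^2x_3,\ x_2x_3^2,\ x_3^3\}.$$

Since $E\perp W_2=x_1x_2R_1$, we have $\|e_t\|\lesssim\varepsilon$.

*Step 1: the odd part is $O(\varepsilon\delta)$.* Let $J$ be the orthogonal map of $R_3$ induced by $x_1\mapsto-x_1$. The symmetries of $w$ and $Z$ give $B_{t+L}=JB_tJ$. Therefore $J\hat c_{t+L}$ is another run on the same data, and it too stays near $c_*$. Proposition 2, applied from a late window, gives $J\hat c_{t+L}-\hat c_t\to0$. In particular $g_{t+L}+g_t\to0$.

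Take odd parts in (8). The first plane contributes nothing, because its vectors $\nu_3(\bar x_i)$ are even. By the symmetry of $Z$, the second plane contributes $\lambda\sum_{i\in I_2}g_t(x_i(t))\nu_3(\bar x_i)=Bg_t+O(\varepsilon\|g_t\|)$. Iterating $L$ times,

$$g_{t+L}+g_t=\big(I+(I-B)^L\big)g_t+O(\varepsilon\delta+\varepsilon\|g_t\|).$$

Since $(I-B)^L\succeq0$ and $\varepsilon$ is small, we conclude that $\|g_t\|\lesssim\varepsilon\delta$ for large $t$. It also follows that $a_t=1-O(\varepsilon^2)$.

*Step 2: the even part oscillates.* Put $p=x_1^2x_3$. On the first plane, $c_*(x_i(t))=O(\delta^2)$ and $p(\bar x_i)=0$. On the second, $c_*(x_i(t))=\varepsilon u_tp(\bar x_i)+O(\varepsilon^3)$. The matrix $B$ commutes with $J$ and has kernel $W_2$, so it preserves $E$ and is positive definite there. Projecting (8) onto $E$ gives

$$e_{t+1}=e_t-B(e_t+\varepsilon u_tp)+O(\delta^2).$$

As $I-B$ is a strict contraction of $E$, for large $t$ we have

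$$e_t=\varepsilon\operatorname{Re}(\mathrm e^{\mathrm i\omega t}\psi)+O(\delta^2),\qquad(\mathrm e^{\mathrm i\omega}-1)\psi+B(\psi+p)=0, \tag{9}$$

where the second equation defines $\psi\in E\otimes\mathbb C$.

We claim that $\psi$ does not vanish identically on $x_1=0$. Otherwise $\psi=\zeta p$ for some $\zeta\in\mathbb C$. The coefficient of $x_3^3$ in $Bp$ is $\lambda\sum_Zy^2z^4>0$, so (9) forces $\zeta=-1$. But then (9) gives $\mathrm e^{\mathrm i\omega}=1$, a contradiction.

Hence the binary cubic $\phi_t=\operatorname{Re}(\mathrm e^{\mathrm i\omega t}\psi)|_{x_1=0}$ is nonzero outside at most two residue classes modulo $L$. A nonzero binary cubic has at most one repeated root, so $\nabla\phi_t$ then vanishes at no more than one point of $Z$. At the other points $\|\nabla\phi_t\|\ge\gamma$, because there are finitely many cases and $\psi$ does not depend on $\kappa$ or $\delta$.

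*Step 3: the gradient.* At the trajectory on the first plane indexed by $(y,z)$, we have $|x_1|\le\delta|w_t|$. Steps 1 and 2 give

$$(\partial_2\hat c_t,\partial_3\hat c_t)=\varepsilon\nabla\phi_t(y,z)+O(\delta^2),\qquad\partial_1\hat c_t=O(\delta|w_t|+\varepsilon\delta).$$

Since $\delta^2\le\kappa_0\varepsilon$, the first vector has norm $\gtrsim\varepsilon$ outside the exceptions above. Taking the ratio proves (7). ∎

## 5 Examples

The examples below are consequences of the theorems, not numerical experiments.

**Two rocking planes.** Take $w_t=\cos(\pi t/L)$ in Theorem 3. Outside the stated exceptions the error is at least of order $\kappa$, however small $\delta$ is. The remaining stretched samples include three directions on each of three planes, so no unit quadratic form is small on all of them. The order $\kappa$ in Theorem 2 therefore cannot be improved.

**A plane that is usually at rest.** Take instead $w_{kL}=(-1)^k/2$, $w_{kL+1}=(-1)^k$, and $w_t=0$ at all other times. By (7), in all but four of every $L$ steps, all but at most one of the normals estimated on the first plane are wrong by $\pi/2-O(\delta)$. This continues forever, although the data are noiseless and the motion is arbitrarily small. The twitch of the first plane attracts the spare factor, which suppresses the normal derivative there. The response to the second plane then dominates the gradient. Thus persistence of excitation at the inflated degree does not by itself make the normals accurate.

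**Three hyperplanes.** Let $\beta=0$ and let the amplitudes be $(s^2,s^3,s^7)$, with $s$ small. The apportionment is as follows.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| multiplicities | 1,1,1 | 2,1,1 | 2,2,1 | 3,2,1 | tie | 4,3,1 | 4,3,2 |
| $\kappa$ | $s^2$ | $s$ | $s$ | $s^2$ | $1$ | $s$ | $s$ |

At $n=7$, Theorem 1 places the estimate within $O(s^2)$ of $\ell_1^3\ell_2^2\ell_3$ times an undetermined linear form. Note that $\kappa$ is not monotone in $n$.

**A hyperplane that disappears.** Let $n=2$, and suppose that the estimate is proportional to $\ell_1\ell_2$ when the second hyperplane leaves the scene. Let the first continue to vibrate with amplitude $\delta$ and no drift. By Proposition 1(a) with $r=2$ and $g=\hat c_0$, the estimate remembers $\ell_2$ for of order $\delta^{-2}$ steps. By Theorem 1, under (A4), it is within $O(\delta)$ of a multiple of $\ell_1^2$ after $O(\delta^{-2}\log(2/\delta))$ steps. Such a memory is consistent with the immediate redetection of the returning bird reported in [1], though we have not checked our assumptions on that video.

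## 6 Conclusions

For separated hyperplanes with rich vibration and slow drift, the spare factors of the recursive identifier attach themselves to the true hyperplanes, in the order given by Adams's method. The ratio between the first priority left unserved and the last one served controls the distance to the limiting product. It also controls a weighted error in the normals, and an example shows that this bound has the right order and that the weight is needed.

Our constants are not explicit and depend on the window length. We have not determined the factors left free by a tie or by fast drift, nor analyzed the K-means step that [1] applies to the estimated normals.
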